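# When Time-Dependent Deterministic Policies Attain the Minimax Regret in MDPs with Imprecise Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov Decision Process (MDP) with imprecise rewards, the best stationary deterministic policy can have a much larger maximum regret than the best stochastic one. We study how much of this loss remains when the policy may depend on time. For finite discounted MDPs with known transitions, we fix a set of initial distributions that is invariant under the dynamics and attach an explicit index $\kappa(s)$ to each state. We prove that policies using at most $k$ actions per state and date attain the stochastic optimum, for all these initial distributions and all reward polytopes, if and only if $\kappa(s)\le k$ for every $s$. The criterion is the same for interval rewards. When it holds, a greedy procedure reproduces exactly the visitation frequencies of any stochastic policy. When it fails, the regret grows by a factor of at most $\min\{e^E,e(1+E)\}$, where $E=\sum_s(\kappa(s)/k-1)^+$, and a factor $1+E$ can be unavoidable.

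**Keywords:** Markov Decision Process, Minimax Regret, Imprecise Rewards, Deterministic Policy, Limited Stochastic Policy, Visitation Frequency

## 1. Introduction

When the rewards of an MDP are only known to lie in a set, minimax regret is a standard way to select a policy [1, 2]. The optimal policy is usually stochastic, whereas many users and automatic systems need a single prescribed action.

For this reason Alizadeh, Traversi and Osmani [3] compute the best stationary deterministic policy by branch-and-bound. They also introduce limited stochastic policies, which use at most $k$ actions per state. They show that keeping the most probable action of the stochastic optimum can be a poor choice. In their experiments, two or three actions recover most of the benefit of randomization, and they call for a theoretical study. The underlying questions are which MDPs need randomization, how many actions they need, and how much is lost with fewer.

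The known results cover other settings or ignore the dynamics. For 0–1 problems, the loss from determinism is at most a factor 2 under interval uncertainty, and at most the number of scenarios under discrete uncertainty [4, 5]. For general reward polytopes, Carathéodory's theorem and Lemma 1 below give a stationary deterministic policy within a factor $1+\sum_s(|A(s)|-1)$. Other works allow a random draw among several deterministic policies [6, 7], or establish hardness for stationary deterministic ones [8, 9].

Randomization can sometimes be removed at no cost. This holds in atomless MDPs [10], a class that contains no finite MDP. Alternating actions over time can replace it for average rewards [11], and approximately as the discount factor tends to 1 [12]. The closest result to ours is a lemma of Sorin [13], refined by Fudenberg and Maskin [14]. In our terms it says that, with one state and $m$ actions, deterministic sequences reproduce all mixtures when $\gamma\ge1-1/m$.

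In this paper we address these questions for all finite discounted MDPs, using *schedules*: policies that depend on the state and the date. A deterministic schedule still prescribes a single action in every situation. Given an invariant set of initial distributions, we obtain three results.

- Schedules with $k$ actions lose nothing, for all these distributions and all reward polytopes, exactly when an explicit index is at most $k$ in every state (Theorem 1).
- The loss is always bounded in terms of the excess of the indices over $k$ (Theorem 2). As a function of the total excess, the bound is optimal up to a factor $e$.
- The indices estimate the worst-case loss of a given MDP within a factor $e|S|$. No polynomial-time algorithm achieves $|S|^{1-\varepsilon}$ unless NP = ZPP (Proposition 5).

Section 2 gives the preliminaries. Section 3 presents the greedy procedure and the exact criterion. Section 4 bounds the loss when the criterion fails, and Section 5 contains examples and lower bounds.

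## 2. Preliminaries

**Markov Decision Process.** An MDP has a finite state set $S$, finite nonempty action sets $A(s)$, transitions $P(s'|s,a)$ and a discount factor $\gamma\in(0,1)$. From an initial distribution $\beta$, a policy induces the *visitation frequency*
$$f(s,a)=\sum_{t\ge0}\gamma^t\Pr(S_t=s,A_t=a).$$
For a vector $g$ on state-action pairs and $\mu\in\mathbb R_+^S$, let
$$\partial g(s)=\sum_a g(s,a)-\gamma\sum_{x,a}P(s|x,a)g(x,a),\qquad \mathcal F(\mu)=\{g\ge0:\partial g=\mu\}. \tag{1}$$

We use the following standard facts [15, Section 6.9]. The frequency of any policy started from $\beta$ lies in $\mathcal F(\beta)$. Conversely, each $g\in\mathcal F(\mu)$ is the frequency, from the initial mass $\mu$, of the stationary policy $\pi(a|s)\propto g(s,a)$, chosen arbitrarily where $g(s,\cdot)=0$.

Write $PV(x,a)=\sum_sP(s|x,a)V(s)$. Multiplying (1) by any $V\in\mathbb R^S$ gives
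$$\sum_{x,a}g(x,a)\big(V(x)-\gamma PV(x,a)\big)=\mu\cdot V\qquad\text{for } g\in\mathcal F(\mu). \tag{2}$$
In particular $\|g\|_1=\|\mu\|_1/(1-\gamma)$. Inequalities between vectors are entrywise.

**Limited schedules.** A *schedule* is a sequence of decision rules $\pi_t(a|s)$, $t\ge0$. It is *$k$-limited* if each $\pi_t(\cdot|s)$ has at most $k$ positive entries, and *deterministic* if $k=1$. A schedule is designed for a given $\beta$.

**Minimax Regret.** The reward vector $r$ lies in a nonempty polytope $\mathcal R$. For $f\in\mathcal F(\beta)$, set
$$R(f,r)=\max_{g\in\mathcal F(\beta)}r\cdot g-r\cdot f,\qquad MR(f,\mathcal R)=\max_{r\in\mathcal R}R(f,r).$$
Since $R$ is convex in $r$, the last maximum is attained at a vertex. Let $MM(\beta,\mathcal R)$ be the minimum of $MR$ over $\mathcal F(\beta)$, and let $MM_k(\beta,\mathcal R)$ be its infimum over $k$-limited schedules.

**Lemma 1.** *If $f,f'\in\mathcal F(\beta)$ and $f'\le\rho f$, then $MR(f',\mathcal R)\le\rho\,MR(f,\mathcal R)$ for every $\mathcal R$.*

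*Proof.* Let $V$ be the optimal value function for $r$. By (2),
$$R(f,r)=\sum_{x,a}f(x,a)\big(V(x)-\gamma PV(x,a)-r(x,a)\big).$$
The coefficients are nonnegative by Bellman's equation. Hence $R(f',r)\le\rho R(f,r)$ for each $r$. □

**Initial distributions.** A nonempty set $\mathcal B$ of distributions on $S$ is *invariant* if one step of any stochastic decision rule maps $\mathcal B$ into itself. Three examples are:

- the set of all distributions;
- the convex hull of a given $\beta$ and the rows $P(\cdot|x,a)$;
- the set of state distributions reachable from a given $\beta$.

From now on an invariant set $\mathcal B$ and an integer $k\ge1$ are fixed. The *price* $\rho_k$ is the least $\rho\ge1$ such that $MM_k(\beta,\mathcal R)\le\rho\,MM(\beta,\mathcal R)$ for all $\beta\in\mathcal B$ and all $\mathcal R$.

**The index of a state.** Let $T_s\ge0$ be the date of the first visit to $s$. Let $H_s(x)$ be the minimum over policies of $\mathbb E_x[\gamma^{T_s}]$, with $\gamma^\infty=0$. Thus $H_s(s)=1$ and $H_s(x)=\min_a\gamma PH_s(x,a)$ for $x\ne s$. Define
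$$\eta(s,a)=1-\gamma PH_s(s,a)\in[1-\gamma,1],\qquad \eta(s)=\sum_a\eta(s,a).$$
If $1-\gamma$ is read as a stopping probability, $\eta(s,a)$ is the largest probability of never returning to $s$ after playing $a$.

The *index* of $s$ is
$$\kappa(s)=\theta(s)\,\eta(s),\qquad\text{where}\quad \theta(s)=\sup_{\nu\in\mathcal B}\frac{\nu(s)}{\nu\cdot H_s}\in[0,1]$$
and $0/0=0$. If $\mathcal B$ contains all distributions, then $\kappa(s)=\eta(s)$. If $\mathcal B$ is the convex hull of a given finite list, the supremum is attained on that list. Since $H_s$ is the solution of a linear program, the indices are then computable in polynomial time.

The *largest excess* and the *total excess* are
$$\delta=\max_s\big(\kappa(s)/k-1\big)^+,\qquad E=\sum_s\big(\kappa(s)/k-1\big)^+ .$$
Let $\Lambda$ be the least number $\ge1$ such that $\nu\cdot H_s\le\Lambda\,\nu'\cdot H_s$ for all $s$ and all $\nu,\nu'\in\mathcal B$, or $\infty$ if there is none. We read $\Lambda\delta$ as 0 when $\delta=0$.

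Finally, for $x\neq s$ put $\alpha_s(x,a)=\gamma PH_s(x,a)-H_s(x)\ge0$. This quantity vanishes for at least one action of each $x$. Taking $V=H_s$ in (2) gives the identity
$$\sum_a\eta(s,a)g(s,a)=\mu\cdot H_s+\sum_{x\ne s,\,a}\alpha_s(x,a)g(x,a)\qquad\text{for } g\in\mathcal F(\mu). \tag{3}$$

## 3. Finding an optimal deterministic (or limited) schedule

The procedure in Figure 1 treats a frequency $f$ as a budget. At each date it plays the actions with the largest remaining budget and subtracts their expected discounted use. For $k=1$, its first decision rule is the determinised policy of [3]. For $k=\rho=1$ and a single state, it is the greedy construction behind Sorin's lemma [13, 14].

```
Algorithm  budgeted determinisation of f in F(β), with factor ρ:
C := ρ f     /* remaining budget */
w := β       /* discounted state distribution */
for t = 0, 1, 2, ... do
    for each state s do
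        if w(s) = 0 then π_t(.|s) := any single action
        else
            K := the k actions with largest C(s,a)   /* all, if fewer */
            π_t(.|s) := C(s,.) restricted to K and normalized
        y(s,a) := w(s) π_t(a|s) for all a
    C := C - y
    w := γ Σ_{s,a} y(s,a) P(.|s,a)
```
Fig. 1. Construction of a $k$-limited schedule from a visitation frequency.

We need to show that the budget is never overdrawn.

**Lemma 2.** *Let $c_a\ge0$ and $\eta_a\in[0,1]$ be finitely many numbers. Let $q$ be the sum of the $k$ largest $c_a$, or of all of them if there are fewer. Then*
$$\sum_a\eta_ac_a\le q\,\max\Big\{1,\frac1k\sum_a\eta_a\Big\}.$$

*Proof.* Let $c$ be the $k$-th largest value, or 0 if there are fewer than $k$. Summing $\eta_ac_a\le(c_a-c)^++\eta_ac$ gives the bound $q+c(\sum_a\eta_a-k)$. Now use $0\le c\le q/k$. □

**Proposition 1.** *Let $\beta\in\mathcal B$ and $f\in\mathcal F(\beta)$, and suppose that $\rho=1+\Lambda\delta$ is finite. Then the algorithm produces a $k$-limited schedule with frequency $f'\le\rho f$. If $\delta=0$, then $f'=f$.*

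*Proof.* We show by induction that, at the start of date $t$,
$$w=\gamma^t\nu_t\qquad\text{and}\qquad C\in\mathcal F\big(w+(\rho-1)\beta\big),$$
where $\nu_t\in\mathcal B$ is the state distribution at that date. This is clear for $t=0$.

Fix $s$ and let $q=\sum_{a\in K}C(s,a)$. By Lemma 2, identity (3) and the definition of $\Lambda$,
$$q\max\{1,\eta(s)/k\}\ \ge\ w\cdot H_s+(\rho-1)\,\beta\cdot H_s\ \ge\ (1+\delta)\,w\cdot H_s .$$
Since $w(s)\le\theta(s)\,w\cdot H_s$ and $\theta(s)\le1$, we also have
$$w(s)\max\{1,\eta(s)/k\}\ \le\ \max\{1,\kappa(s)/k\}\,w\cdot H_s\ \le\ (1+\delta)\,w\cdot H_s .$$
Hence $q\ge w(s)$. The decision rule is therefore well defined, and $y\le C$. Moreover $\partial y$ is the old value of $w$ minus the new one, which completes the induction.

The frequency $f'$ is the sum of the vectors $y$ over all dates, so $f'\le\rho f$. If $\rho=1$, equality follows from $\|f'\|_1=\|f\|_1$. □

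Conversely, a single state of index above $k$ forces a loss.

**Proposition 2.** *Suppose that a distribution $\nu$ and a state $s$ satisfy $\eta(s)\nu(s)>k\,\nu\cdot H_s$.*

*(a) There is a polytope $\mathcal R$ with*
$$MM_k(\nu,\mathcal R)\ge\nu(s)/k\qquad\text{and}\qquad MM(\nu,\mathcal R)\le\nu\cdot H_s/\eta(s).$$

*(b) There is a box $\mathcal R$ with $MM_k(\nu,\mathcal R)>MM(\nu,\mathcal R)$.*

*Proof.* Put $I=\nu\cdot H_s\ge\nu(s)>0$. The hypothesis gives $\eta(s)>1$, so $|A(s)|\ge2$. Let $f^\circ$ be the frequency of the stationary policy that is uniform at $s$ and plays an action with $\alpha_s=0$ elsewhere. By (3),
$$f^\circ(s,a)=\nu\cdot H_s/\eta(s)\qquad\text{for all }a\in A(s). \tag{4}$$
This value is smaller than $\nu(s)/k$. In contrast, the first decision of any $k$-limited schedule already gives
$$\max_af(s,a)\ge\nu(s)/k. \tag{5}$$

(a) For $a\in A(s)$, let $r_a$ equal $-1$ at $(s,a)$ and 0 elsewhere, and let $\mathcal R$ be the convex hull of these vectors. Each $r_a$ has optimal value 0, so $MR(f,\mathcal R)=\max_af(s,a)$. Apply (4) and (5).

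(b) For $f\in\mathcal F(\nu)$ define
$$p_a=\frac{\eta(s,a)f(s,a)}{I},\qquad Z=\frac1I\sum_{x\ne s,\,a}\alpha_s(x,a)f(x,a)\ge0 .$$
By (3), $\sum_ap_a=1+Z$. For $f^\circ$ we have $Z=0$ and $p_a^\circ=\eta(s,a)/\eta(s)<1$. Put $u_a=1/(1-p_a^\circ)$ and $U=\max_au_a$. Let $\mathcal R$ be the box
$$r(s,a)=z_a\,\eta(s,a)/I\quad(0\le z_a\le u_a),\qquad r(x,a)=-U\alpha_s(x,a)/I\quad(x\ne s).$$

Then $r\cdot f=\sum_az_ap_a-UZ\le\max_az_a$. Equality holds for the policy that plays a maximizing action at $s$ and actions with $\alpha_s=0$ elsewhere. Therefore
$$R(f^\circ,r)\le\max_bz_b(1-p^\circ_b)\le1,$$
and $MM(\nu,\mathcal R)\le1$.

Now suppose $MR(f,\mathcal R)\le1$. Taking $z_b=u_b$ and all other $z_a=0$ gives $u_b(1-p_b)+UZ\le1$, hence $p_b\ge p_b^\circ+Z$. Summing over $b$ gives $1+Z\ge1+|A(s)|Z$. So $Z=0$ and $p=p^\circ$, which is incompatible with (5).

Thus the continuous function $MR$ exceeds 1 on the compact subset of $\mathcal F(\nu)$ defined by (5). It follows that $MM_k(\nu,\mathcal R)>1$. □

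The two propositions give the exact criterion.

**Theorem 1.** *For a finite discounted MDP, an invariant set $\mathcal B$ and an integer $k\ge1$, the following are equivalent.*

1. *$\kappa(s)\le k$ for every state $s$.*
2. *For every $\beta\in\mathcal B$, each $f\in\mathcal F(\beta)$ is the frequency of a $k$-limited schedule.*
3. *$MM_k(\beta,\mathcal R)=MM(\beta,\mathcal R)$ for every $\beta\in\mathcal B$ and every polytope $\mathcal R$.*
4. *The same equality holds for every $\beta\in\mathcal B$ and every box $\mathcal R$.*

*Proof.* Proposition 1 gives 1 ⇒ 2, and 2 ⇒ 3 ⇒ 4 is immediate. If 1 fails, some $\nu\in\mathcal B$ and $s$ satisfy the hypothesis of Proposition 2, so 4 fails. □

In particular, deterministic schedules lose nothing, for all initial distributions and all reward polytopes, if and only if
$$\sum_{a\in A(s)}\eta(s,a)\le1\qquad\text{for every }s .$$

Inequality (5) only involves the first decision. So the criterion is unchanged if the $k$-limited decisions may depend on the whole history. Statement 2 does not mention rewards, so it also applies to constrained and multi-objective discounted MDPs. For one particular pair $(\beta,\mathcal R)$, the criterion is sufficient but need not be necessary.

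## 4. Theoretical analysis of the loss beyond the threshold

Proposition 1 gives no bound when $\delta>0$ and $\Lambda=\infty$, which can happen when a policy is able to avoid a state. In this section we prove a bound that needs no connectivity. Whenever the budget of a state is insufficient, we modify the remaining plan so that one action disappears from it permanently. The cost of the modification is charged to that action.

The first lemma describes the modifications.

**Lemma 3.** *Let $g\in\mathcal F(\mu)$ and $s\in S$. There are numbers $\epsilon_a\in(0,\eta(s,a)]$ with $I:=\sum_a\epsilon_ag(s,a)\ge\mu\cdot H_s$ and the following property. If $\rho\ge1$, $0\le x_a\le\rho\,g(s,a)$ for all $a$, and $\sum_a\epsilon_ax_a=I$, then some $g'\in\mathcal F(\mu)$ satisfies $g'(s,\cdot)=x$ and $g'\le\rho g$.*

*Proof.* Let $\pi$ be the stationary policy of $g$. Starting from $\mu$, let $u$ be the expected discounted count of the pairs used strictly before the first visit to $s$. Put
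$$I_0=\sum_{s'}\mu(s')\,\mathbb E^\pi_{s'}[\gamma^{T_s}]\ \ge\ \mu\cdot H_s.$$

Let $v_a$ be the expected discounted count for one excursion that starts at $s$, plays $a$, and follows $\pi$ until just before the return time $T$. Put $\epsilon_a=1-\mathbb E[\gamma^T]\in[1-\gamma,\eta(s,a)]$.

Then $\partial u=\mu-I_0\mathbf 1_s$ and $\partial v_a=\epsilon_a\mathbf 1_s$. On the pairs of state $s$, the vector $u$ vanishes and $v_a$ is the indicator of $a$. Cutting trajectories at their visits to $s$ gives
$$g=u+\sum_ag(s,a)v_a.$$
Applying $\partial$ shows that $I=I_0$. The vector $g'=u+\sum_ax_av_a$ has the required properties. □

Give each pair the weight $\bar\eta(s,a)=\theta(s)\eta(s,a)\in[0,1]$. For $g\ge0$, define the excess of its support by
$$\kappa_g(s)=\sum_{a:\,g(s,a)>0}\bar\eta(s,a),\qquad E(g)=\sum_s\big(\kappa_g(s)/k-1\big)^+ .$$
We have $0\le E(g)\le E$, and $E(g)$ cannot increase when the support shrinks.

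**Lemma 4.** *Let $g\in\mathcal F(\mu)$ and $0<w\le\theta(s)\,\mu\cdot H_s$. There are $g'\in\mathcal F(\mu)$ and a vector $y$ of total mass $w$, supported on at most $k$ pairs of state $s$, such that*
$$0\le y\le g'\le e^{E(g)-E(g'-y)}\,g .$$

*Proof.* By scaling, assume $w=1$. Multiply the numbers $\epsilon_a$ and $I$ of Lemma 3 by $\theta(s)>0$. The property in that lemma is preserved, and now $\epsilon_a\le\bar\eta(s,a)\le1$ and $I\ge1$.

We use induction on the number of positive entries of $g(s,\cdot)$. Let $K$ index the $k$ largest positive entries (all of them, if there are fewer), and let $q$ be their sum. If $q\ge1$, take $g'=g$ and $y=g(s,\cdot)/q$ on $K$. Since $\sum_ag(s,a)\ge I\ge1$, this covers the case of at most $k$ positive entries.

Suppose $q<1$, so that $|K|=k$. Lemma 2, applied to the positive entries, gives $1\le I\le q\max\{1,\kappa_g(s)/k\}$. Hence
$$1<1/q\le\kappa_g(s)/k. \tag{6}$$
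Let $b\in K$ have the smallest entry, so that $0<g(s,b)\le q/k$. Put
$$\Delta=\min\{\bar\eta(s,b)/k,\ \kappa_g(s)/k-1\}.$$
Removing $(s,b)$ from the support of $g$ lowers $E(g)$ by exactly $\Delta$.

*Case 1: $1/q\le1+\Delta$.* We raise the entries in $K$ and spend them entirely. Set $x_a=g(s,a)/q$ on $K$ and $x_a=c\,g(s,a)$ elsewhere. For $c=0$, the sum $\sum_a\epsilon_ax_a$ is at most $1\le I$. For $c=1$, it is at least $I$. So it equals $I$ for some $c\in[0,1]$.

Lemma 3 gives $g'\le g/q\le e^\Delta g$. Take $y=x$ on $K$. Then $g'-y$ vanishes at $(s,b)$, so $E(g'-y)\le E(g)-\Delta$, as required.

*Case 2: $1/q>1+\Delta$.* We delete $b$. By (6), $\Delta<\kappa_g(s)/k-1$, so $\Delta=\bar\eta(s,b)/k$. Therefore
$$\epsilon_b\,g(s,b)\le\Delta q<\frac{\Delta}{1+\Delta}\le\frac{\Delta}{1+\Delta}\,I .$$
Set $x_b=0$, and multiply the other entries of $g(s,\cdot)$ by $I/(I-\epsilon_bg(s,b))\le1+\Delta$. Lemma 3 gives $g''\in\mathcal F(\mu)$ with $g''\le e^\Delta g$ and $E(g'')\le E(g)-\Delta$.

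The vector $g''$ has fewer positive entries at $s$. By induction we obtain $y\le g'$ with
$$g'\le e^{E(g'')-E(g'-y)}g''\le e^{E(g)-E(g'-y)}g. \qquad\square$$

**Proposition 3.** *For every $\beta\in\mathcal B$ and $f\in\mathcal F(\beta)$, some $k$-limited schedule has frequency $f'\le e^{E(f)}f$.*

*Proof.* We treat the dates in order, and within each date we treat the states one at a time. We maintain the frequency $Y$ already spent, a pending mass $\mu\ge0$ and a plan $g\in\mathcal F(\mu)$. Initially $Y=0$, $\mu=\beta$ and $g=f$. At the start of date $t$ we will have $\mu=\gamma^t\nu_t$, where $\nu_t\in\mathcal B$ is the state distribution.

To treat $s$, put $w=\gamma^t\nu_t(s)$. If $w=0$, choose any single action. Otherwise apply Lemma 4, set $\pi_t(a|s)=y(s,a)/w$, and update
$$Y\leftarrow Y+y,\qquad g\leftarrow g'-y,\qquad\mu\leftarrow\mu-w\mathbf 1_s+\gamma\sum_ay(s,a)P(\cdot|s,a).$$
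Before this update $\mu(s)\ge w$, so $\mu$ stays nonnegative. The update subtracts $\partial y$ from $\mu$, so $g$ stays in $\mathcal F(\mu)$. Once all states are treated, $\mu=\gamma^{t+1}\nu_{t+1}$.

We check the hypothesis of Lemma 4. Treating a state $x\ne s$ changes $\mu\cdot H_s$ by $\sum_ay(x,a)\alpha_s(x,a)\ge0$. When the turn of $s$ comes, we therefore have
$$\theta(s)\,\mu\cdot H_s\ge\theta(s)\,\gamma^t\nu_t\cdot H_s\ge w.$$

Finally, at each update,
$$y+e^{E(g'-y)}(g'-y)\le e^{E(g'-y)}g'\le e^{E(g)}g.$$
So the vector $Y+e^{E(g)}g$ never increases, and $Y\le e^{E(f)}f$ throughout. Since $Y$ converges to $f'$, the claim follows. □

For large $E$, we first pass to a part of $f$ with smaller excess. We use an ordered decomposition into deterministic policies, of the kind studied by Feinberg and Rothblum [6].

**Lemma 5.** *For every $f\in\mathcal F(\beta)$ and every integer $j\ge1$, there is $g\in\mathcal F(\beta)$ with $g\le jf$ and $E(g)\le E/j$.*

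*Proof.* Order each set $A(s)$, and start from $h=f$. Given $h\in\mathcal F(c\beta)$ with $c>0$, let $d(s)$ be the first action with $h(s,a)>0$, or the last action of $A(s)$ if there is none. Let $f^d\in\mathcal F(\beta)$ be the frequency of the stationary policy $d$.

By (1) and induction on time, every state reached by $d$ has $h(s,\cdot)\ne0$. So the support of $f^d$ lies in that of $h$. Subtract from $h$ the largest multiple $\lambda f^d\le h$. Comparing total masses gives $0<\lambda\le c$. The remainder lies in $\mathcal F((c-\lambda)\beta)$ and has smaller support. Repeating this step yields
$$f=\sum_{i=1}^n\lambda_if^{d_i},\qquad\lambda_i>0,\qquad\sum_i\lambda_i=1,$$
where $d_i(s)$ is nondecreasing in $i$ for every $s$.

For an interval $W$ of indices, let $E(W)$ be the excess of the support $\{(s,d_i(s)):s\in S,\ i\in W\}$. It is 0 when $W$ is a singleton. We claim that intervals with $\max W_l\le\min W_{l+1}$ satisfy
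$$\sum_lE(W_l)\le E. \tag{7}$$

Fix $s$, and suppose that $p\ge1$ of the intervals have a positive term at $s$. By monotonicity, each of their action sets at $s$ shares at most one action with the union of the earlier ones. That action has weight at most $1\le k$. So the weights of these $p$ sets add up to at most $\kappa(s)+(p-1)k$, and their terms add up to at most $\kappa(s)/k-1$. Summing over $s$ proves (7).

Now cut $\{1,\dots,n\}$ from left to right into maximal intervals with $E(W)\le E/j$. There are at most $j$ of them. Otherwise, extending each of the first $j$ by its next index would give intervals of total excess above $E$, contradicting (7).

Hence one interval $W$ has $\sum_{i\in W}\lambda_i\ge1/j$. Take
$$g=\frac{\sum_{i\in W}\lambda_if^{d_i}}{\sum_{i\in W}\lambda_i}. \qquad\square$$

**Theorem 2.** *Consider a finite discounted MDP, an invariant set $\mathcal B$ and an integer $k\ge1$. Let*
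$$\rho=\min\{1+\Lambda\delta,\ e^E,\ e(1+E)\}.$$
*For every $\beta\in\mathcal B$ and $f\in\mathcal F(\beta)$, some $k$-limited schedule has frequency at most $\rho f$. Moreover,*
$$1+\delta\le\rho_k\le\rho .$$

*Proof.* Proposition 1 gives the first term of the minimum. Lemma 5 followed by Proposition 3 gives the factor $je^{E/j}$ for every integer $j\ge1$. The choices $j=1$ and $j=\lfloor E\rfloor+1$ give the other two terms.

Applying Lemma 1 to a minimax-regret frequency $f$ gives $\rho_k\le\rho$. Proposition 2(a), after taking the supremum over $\nu\in\mathcal B$ and $s$, gives $\rho_k\ge1+\delta$. □

The constructions take $f$ as input, for instance from the method of [1], and need no further access to $\mathcal R$. Given $f$ and the numbers $\theta(s)$ and $\Lambda$, each decision rule takes polynomially many arithmetic operations. The schedule is infinite, but a finite table is almost as good.

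**Corollary 1.** *In Theorem 2, let $\varphi$ be the smallest positive entry of $f$, and let $\varepsilon>0$. For any nonnegative integer*
$$N\ge\frac1{1-\gamma}\ln\frac1{\varepsilon\varphi(1-\gamma)},$$
*there is a $k$-limited schedule with frequency at most $(\rho+\varepsilon)f$ that is stationary and deterministic from date $N$ on.*

*Proof.* Keep the first $N$ rules. Afterwards play in each state a fixed action, with $f(s,a)>0$ whenever there is one. By (1), the process never leaves the support of $f$. The dates from $N$ on have total mass $\gamma^N/(1-\gamma)\le\varepsilon\varphi$. □

## 5. Examples and lower bounds

### 5.1. Recurrent MDPs and spread transitions

**Corollary 2.** *Let $m=\max_s|A(s)|$.*

*(a) Suppose that all expected hitting and return times are at most $\tau$ under every policy, and let $\mathcal B$ contain all distributions. Then $\kappa(s)\le m\tau(1-\gamma)$ and $\Lambda\le\gamma^{-\tau}$.*

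*(b) Suppose that $\nu\le L\nu'$ for all $\nu,\nu'$ among $\beta$ and the rows $P(\cdot|x,a)$, and let $\mathcal B$ be their convex hull. Then $\Lambda\le L$ and*
$$\kappa(s)\le m\Big/\Big(1+\frac{\gamma}{L(1-\gamma)}\Big).$$

*Proof.* (a) The inequality $1-\gamma^T\le(1-\gamma)T$ gives $\eta(s,a)\le(1-\gamma)\tau$. Jensen's inequality gives $\gamma^\tau\le H_s\le1$.

(b) The inequality $\nu\le L\nu'$ extends to $\mathcal B$, so $\Lambda\le L$. Let $\nu\in\mathcal B$ have $\nu(s)>0$, and define $f^\circ$ as in (4). Then
$$\frac{\eta(s)\nu(s)}{\nu\cdot H_s}=\frac{|A(s)|\,\nu(s)}{\sum_af^\circ(s,a)}.$$
The state $s$ has probability $\nu(s)$ at date 0 and at least $\nu(s)/L$ at every later date. So the last denominator is at least $\nu(s)\big(1+\gamma/(L(1-\gamma))\big)$. □

In case (a), deterministic schedules are exactly optimal as soon as $1/(1-\gamma)\ge m\tau$. Case (b) does not depend on the number of states. For example, with $\gamma=0.95$ and $L=2$, deterministic schedules are exactly optimal with up to ten actions per state.

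The stationary problem remains hard on such instances. Take uniform transitions, uniform $\beta$, two actions and $\gamma\ge1/2$, so that $\kappa\le1$. Given positive integers $c_s$, let $r_i(s,a)=-c_s$ if $a=i$ and 0 otherwise, and let $\mathcal R$ be the segment $[r_1,r_2]$. The two regrets $R(f,r_1)$ and $R(f,r_2)$ have a constant sum, and $MM$ is half of it. A stationary deterministic policy attains $MM$ exactly when it splits the $c_s$ into two equal sums, which is the Partition problem. A deterministic schedule always attains it.

### 5.2. Tightness of the bound

With one state and $m$ actions we have $\Lambda=1$, and Theorem 2 gives
$$\rho_k=\max\{1,\ m(1-\gamma)/k\}=1+E.$$
So, for every $k$, the bound in terms of $E$ is optimal up to a factor $e$, and it is exact to first order as $E\to0$. The next example shows that small excesses at different states can add up.

**Proposition 4.** *Let $k=1$ and let $\mathcal B$ contain all distributions. For every $n\ge1$ and $\sigma\in[1-\gamma,1]$, there is an MDP with $\delta=\sigma$, $E=n\sigma$ and $\rho_1\ge1+n\sigma$.*

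*Proof.* Take states $s_1,\dots,s_n$ and an absorbing state $s_{n+1}$ with one action. At $s_i$, the action *go* leads to $s_{i+1}$. The action *wait* stays at $s_i$ with probability $(1-\sigma)/\gamma$, and otherwise leads to $s_{n+1}$. Then $\eta(s_i,\text{go})=1$ and $\eta(s_i,\text{wait})=\sigma$, which gives the values of $\delta$ and $E$.

Start at $s_1$ and put
$$p_0=f(s_n,\text{go})/\gamma^{n-1},\qquad p_i=\sigma f(s_i,\text{wait})/\gamma^{i-1}\quad(1\le i\le n).$$
By (1), $p$ is a probability vector, and every probability vector arises. Let $\mathcal R$ be the convex hull of the reward vectors for which $r\cdot f$ equals $-p_0$ or one of the $-p_i/\sigma$. Each has optimal value 0, so
$$MR=\max\{p_0,\ p_1/\sigma,\dots,p_n/\sigma\}.$$

Equalizing these terms gives $MM=1/(1+n\sigma)$. If a deterministic schedule never waits, then $p_0=1$. Otherwise it first waits at some $s_i$ at date $i-1$, and then $p_i\ge\sigma$. Hence $MM_1\ge1$. □

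### 5.3. Hardness of estimating the price

Since $E\le|S|\delta$, Theorem 2 gives $1+\delta\le\rho_k\le e|S|(1+\delta)$. We show that the exponent of $|S|$ is unlikely to be improved by any efficiently computable estimate.

We use a theorem of Chalermsook, Laekhanukit and Nanongkai [16]. For every $\varepsilon>0$, unless NP = ZPP, the size of a largest induced matching in an $N$-vertex bipartite graph cannot be approximated in polynomial time within a factor $N^{1-\varepsilon}$.

**Proposition 5.** *Let $\mathcal B$ contain all distributions. Whether $\rho_1=1$ can be decided in polynomial time. For every $\varepsilon>0$, unless NP = ZPP, $\rho_1$ cannot be approximated in polynomial time within a factor $|S|^{1-\varepsilon}$.*

*Proof.* The first statement follows from Theorem 1. For the second, take a bipartite graph with sides $V$ and $U$, where $n=|V|\ge2$, and let $\ell\ge1$ be the size of a largest induced matching.

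The states are a root, the vertices of $U$, and an absorbing sink with one action. The actions of the root are the vertices of $V$. Action $v$ leads to each neighbour of $v$ with probability $\zeta=1/|U|$, and otherwise to the sink. Each $u\in U$ has $n$ actions, all leading to the sink. Since $|S|=|U|+2$, it suffices to prove
$$n\ell\le\rho_1\le n(\ell+1).$$

*Lower bound.* Start at the root and fix a largest induced matching. Let $\mathcal R$ be the convex hull of the following vectors, each with a single nonzero entry:

- the entry $-1/(\gamma\zeta)$ at a pair $(u,a)$ with $u$ matched;
- the entry $-1$ at an unmatched action of the root.

Each has optimal value 0. Every deterministic schedule has maximum regret 1. Choosing a matched $v$ uniformly, and then a uniform action, has maximum regret $1/(n\ell)$.

*Upper bound.* Let $f\in\mathcal F(\beta)$ for any $\beta$, and let $x_v$ be the probability of $v$ under the stationary policy of $f$. Call $u$ *light* if $\sum_{v\sim u}x_v<1/(\ell+1)$. Take a minimal set of light vertices that has the same neighbourhood as the set of all light vertices. Each member has a neighbour adjacent to no other member. These pairs form an induced matching, so there are at most $\ell$ members.

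The neighbours of light vertices thus have total probability at most $\ell/(\ell+1)$. Hence some $v$ with no light neighbour has $x_v\ge1/(n(\ell+1))$. Play this $v$ at the root, and a most probable action at each $u$.

Compared with $f$, the mass of each state $u$ grows by a factor of at most $\ell+1$, and the chosen action had probability at least $1/n$. So the new frequency is at most $n(\ell+1)f$ at the root and on $U$. By (1), the same holds at the sink. Lemma 1 concludes the proof. □

## 6. Conclusions

Once policies may depend on time, the need for randomization in a finite discounted MDP is governed by its return probabilities. Over an invariant set of initial distributions, $k$ actions per state and date suffice for all reward polytopes exactly when all indices are at most $k$. A greedy procedure then turns an optimal stochastic policy into an optimal limited schedule, with no enumeration of deterministic policies.

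Among MDPs with total excess $E$, the worst loss lies between $1+E$ and $\min\{e^E,e(1+E)\}$. We do not know whether it is exactly $1+E$.
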